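# DG-LMC Revisited: A Short Proof of Convergence and Mixing via Effective Step-Sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

Posterior sampling from data spread over several machines requires algorithms that communicate rarely and come with guarantees. The DG-LMC sampler of Plassier, Vono, Durmus and Moulines (2021) meets both requirements, but its analysis rests on long expansions of products of random matrices. We replace these expansions by one scalar recursion, in which all the local steps of a worker act as a single step of explicit size. This gives short proofs of the geometric convergence, the bias bounds and the mixing times of DG-LMC. The proofs allow any number of local steps and use no third derivative. They also lower the number of communication rounds from order $d^2/\varepsilon^2$ to order $d/\varepsilon$, up to a logarithm. A Gaussian example shows that one side assertion of the original convergence statement is false.

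## 1 Introduction

When a dataset is stored on a cluster, the cost of Bayesian inference is often driven by communication. It is therefore natural to let each worker make several Markov chain moves between two exchanges with the master. These local moves use an outdated value of the shared parameter, which complicates the analysis.

We consider $b$ workers and a posterior density on $\mathbb R^d$ of the form
$$
\pi(\theta)\propto e^{-U(\theta)},\qquad U(\theta)=\sum_{i=1}^b U_i(A_i\theta),\qquad A_i\in\mathbb R^{d_i\times d},
$$
where only worker $i$ can evaluate $U_i$. Plassier, Vono, Durmus and Moulines (2021), cited below as [PVDM], introduced Distributed Gibbs using Langevin Monte Carlo (DG-LMC) for this problem. Their main result is a non-asymptotic guarantee for smooth and strongly convex potentials. It consists of geometric convergence (their Proposition 2), bounds on the bias (their Propositions 3–5) and the resulting mixing times (their Table 1).

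This paper makes three contributions. (1) We reprove this guarantee by a much shorter argument and under weaker hypotheses. The sampler is recalled in Section 2 and the results are stated in Section 3. Our prefactors are explicit, but they are not those displayed in the appendix of [PVDM]. (2) The same argument yields a better mixing time. Section 4 compares it with earlier analyses. (3) Proposition 2 of [PVDM] ends by asserting that a common number of local steps has no effect on the invariant law. We disprove this in Section 5 and derive the mixing times without it.

The proofs of the results of Section 3 are in the Appendix. They use no result of [PVDM].

**Notations and conventions.** We write $\|\cdot\|$ for Euclidean and operator norms, $\mathcal P_2$ for the probability measures with a finite second moment, and $W_2$ for the Wasserstein distance of order 2. Sums, minima and maxima over $i$ range over $\{1,\dots,b\}$. We set $p=\sum_i d_i$, split $z\in\mathbb R^p$ into blocks $z_i\in\mathbb R^{d_i}$, and stack the $A_i$ into $A\in\mathbb R^{p\times d}$.

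## 2 The DG-LMC sampler

Two assumptions are in force throughout. Both are implied by H1–H2 of [PVDM].

**H1.** *The matrix $A^\top A$ is invertible.*

**H2.** *Each $U_i$ is twice continuously differentiable and $m_i I\preceq\nabla^2U_i\preceq M_iI$, with $m_i>0$.*

Given tolerances $\rho_i>0$, the augmented target is $\Pi_\rho\propto e^{-F}$ on $\mathbb R^d\times\mathbb R^p$, where
$$
F(\theta,z)=\sum_i\Big\{U_i(z_i)+\frac{\|z_i-A_i\theta\|^2}{2\rho_i}\Big\}.
$$
The Hessian of $F$ is bounded and dominates the positive definite form $\sum_i\{m_i\|z_i\|^2+\|z_i-A_i\theta\|^2/\rho_i\}$. Hence $\Pi_\rho$ is a probability measure with Gaussian tails. Its $\theta$-marginal is denoted by $\pi_\rho$.

Under $\Pi_\rho$, the blocks $z_i$ are independent given $\theta$. Given $z$, the law of $\theta$ is $\mathrm N(Gz,Q^{-1})$, where
$$
Q=\sum_iA_i^\top A_i/\rho_i,\qquad Gz=Q^{-1}\sum_iA_i^\top z_i/\rho_i .
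$$
Fix step-sizes $\gamma_i>0$ and integers $N_i\ge1$, and put
$$
\Phi_i(u,\theta)=(1-\gamma_i/\rho_i)u+(\gamma_i/\rho_i)A_i\theta-\gamma_i\nabla U_i(u).
$$

> **Algorithm 1** (one round of DG-LMC, from $(\theta,z)$ to $(\theta',z')$).
>
> 1. Each worker $i$ starts from $u_0=z_i$, iterates $u_{k+1}=\Phi_i(u_k,\theta)+\sqrt{2\gamma_i}\,\xi_{i,k}$, and returns $z_i'=u_{N_i}$.
> 2. The master sets $\theta'=Gz'+Q^{-1/2}\eta$.
>
> The vectors $\xi_{i,k}$ and $\eta$ are fresh independent standard Gaussians.

Let $P$ be the Markov kernel of one round.

## 3 Analysis of DG-LMC

### 3.1 Non-Asymptotic Guarantees

We use the constants
$$
\tilde m_i=m_i+1/\rho_i,\qquad \tilde M_i=M_i+1/\rho_i,\qquad \underline m=\min_im_i,
$$
$$
m_U=\lambda_{\min}\Big(\sum_im_iA_i^\top A_i\Big),\qquad c_G=(1+\|G\|^2)^{1/2}.
$$

#### 3.1.1 Geometric Convergence

For $\gamma_i\le1/\tilde M_i$, put $a_i=1-\gamma_i\tilde m_i\in[0,1)$. The *effective step-size* of worker $i$ is
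$$
\tau_i=\gamma_i\sum_{k=0}^{N_i-1}a_i^k=\frac{1-a_i^{N_i}}{\tilde m_i}.
$$
Since $1-(1-x)^N\ge1-e^{-Nx}\ge\min(Nx,1)/2$ for $x\in[0,1]$, we have
$$
\tfrac12\min(N_i\gamma_i,1/\tilde m_i)\le\tau_i\le\min(N_i\gamma_i,1/\tilde m_i).\tag{1}
$$
Define
$$
\kappa=1-\min_i m_i\tau_i\in(0,1),\qquad C=c_G\max(1,\|A\|)\Big(\frac{\max_i\tau_i}{\min_i\tau_i}\Big)^{1/2}.
$$

**Proposition 1.** *Let $\gamma_i\le1/\tilde M_i$ for all $i$, and let the $N_i$ be arbitrary. Then $P$ has a unique invariant probability measure $\hat\Pi$. It belongs to $\mathcal P_2$, and for all $\mu\in\mathcal P_2$ and all integers $t\ge0$,*
$$
W_2(\mu P^t,\hat\Pi)\le C\kappa^t\,W_2(\mu,\hat\Pi).
$$

Proposition 2 of [PVDM] states this bound for Dirac masses $\mu$, with the rate $1-\min_i\{N_i\gamma_im_i\}/2$. It assumes that the products $N_i\gamma_i$ are comparable and at most a threshold $C_1\le1/\max_i\tilde M_i$. When some $N_i$ exceeds one, that threshold is of order $\min_i\rho_i^2$.

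By (1), $\kappa\le1-\min_i\{N_i\gamma_im_i\}/2$ as soon as $N_i\gamma_i\le1/\tilde m_i$ for all $i$. We thus recover their rate on a larger range. If all $N_i=1$, then $\kappa=1-\min_i\gamma_im_i$, which is their sharper single-step rate.

#### 3.1.2 Control of the Bias

The first source of bias is the absence of a Metropolis correction in the local steps. Put
$$
\beta_i=d_i\Big(\frac{9\gamma_iM_i^2}{m_i}+\frac{\gamma_i^2}{\rho_i^2}\Big),\qquad\beta=\sum_i\beta_i.
$$

**Proposition 2.** *Let $\gamma_i\le1/(2\tilde M_i)$ for all $i$, and let the $N_i$ be arbitrary. Then*
$$
W_2^2(\hat\Pi,\Pi_\rho)\le c_G^2\,\beta/\underline m .
$$

Propositions 4 and 5 of [PVDM] require at least $\gamma_i\le m_i/(40\tilde M_i^2)$, together with a prescribed value of $N_i$. The second also requires Lipschitz Hessians. They bound the same quantity by
$$
C_3\sum_id_i\gamma_i\tilde M_i^2\qquad\text{and}\qquad C_4\sum_id_i\gamma_i\big(\tilde M_i^{-2}+\gamma_i\tilde M_i^2\big),
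$$
with constants that may depend on the model and on $\rho$. Both bounds follow from Proposition 2 and $\gamma_i\le 1/m_i$, with
$$
C_3=9c_G^2/\underline m^2,\qquad C_4=(c_G^2/\underline m)\max_i\max\big(1,9M_i^2\tilde M_i^2/m_i\big).
$$
Proposition 2 is more informative than these two consequences, because the large factor $\rho_i^{-2}$ multiplies only $\gamma_i^2$.

The second source of bias is the augmentation. Let $\theta^\star$ be the minimiser of $U$, let $z^\star=A\theta^\star$, and put
$$
K=\sum_i\frac{\|\nabla U_i(z_i^\star)\|^2}{2m_i},\qquad R=d+p+2+K,\qquad\Lambda=\max_i\rho_iM_i^2\Big(\frac2{m_i}+\frac{\rho_i}2\Big).
$$
The number $K$ measures the disagreement between the workers at the mode.

**Proposition 3.** *For all tolerances $\rho_i>0$, we have $W_2(\pi_\rho,\pi)\le2\Lambda R/\sqrt{m_U}$.*

When $p$ and $K$ are $\mathcal O(d)$ and the tolerances are small, this is the order $d\max_i\rho_i$ of Proposition 3 of [PVDM]. The same proviso is needed there. The explicit bound in that paper contains $\sum_i d_i\log(1+\rho_iM_i)$ and a disagreement term expressed through local minimisers.

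#### 3.1.3 Mixing Time

As in [PVDM], start from the law $\mu^\star$ under which $z=z^\star$ and $\theta\sim\mathrm N(Gz^\star,Q^{-1})$. Let $\Gamma^t$ be the law of $\theta$ after $t$ rounds, and let $t_{\rm mix}(\varepsilon)=\min\{t:W_2(\Gamma^t,\pi)\le\varepsilon\}$.

**Theorem 4.** *Let $\gamma_i\le1/(2\tilde M_i)$ for all $i$, let the $N_i$ be arbitrary, and set $D=Cc_G(\sqrt{2R}+\sqrt\beta)/\sqrt{\underline m}$. For all $t\ge0$, we have $W_2(\mu^\star P^t,\hat\Pi)\le D\kappa^t$ and*
$$
W_2(\Gamma^t,\pi)\le D\kappa^t+c_G\sqrt{\beta/\underline m}+2\Lambda R/\sqrt{m_U}.
$$

To read off the dependence on $d$ and $\varepsilon$, we use the regime underlying Table 1 of [PVDM]. The parameters $m,M,\rho,\gamma,N$ are common to all workers, and $p+K=\mathcal O(d)$. Implicit constants may depend on $m$, $M$ and the extreme singular values of $A$.

**Corollary 5.** *In this regime, there is a constant $c>0$ such that the following holds for all $\varepsilon\in(0,1]$. If $\rho=c\varepsilon/d$, $\gamma\le c^2\varepsilon^2/d^{3/2}$ and $N\ge1$, then*
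$$
t_{\rm mix}(\varepsilon)=\mathcal O\Big(\frac{\ell}{\min(N\gamma,\rho)}\Big),\qquad\ell=\log(2d/\varepsilon).
$$

**Table 1.** Orders of magnitude for three choices allowed by Corollary 5.

| $\rho$ | $\gamma$ | $N$ | $t_{\rm mix}(\varepsilon)$ | Gradients per worker |
|---|---|---|---|---|
| $\varepsilon/d$ | $\varepsilon^4/d^3$ | $d/\varepsilon^2$ | $\ell d^2/\varepsilon^2$ | $\ell d^3/\varepsilon^4$ |
| $\varepsilon/d$ | $\varepsilon^2/d^2$ | $1$ | $\ell d^2/\varepsilon^2$ | $\ell d^2/\varepsilon^2$ |
| $\varepsilon/d$ | $\varepsilon^2/d^{3/2}$ | $\sqrt d/\varepsilon$ | $\ell d/\varepsilon$ | $\ell d^{3/2}/\varepsilon^2$ |

The first two rows are the two cases of Table 1 in [PVDM], where the second needs Lipschitz Hessians. The third row improves on both, in rounds and in gradient evaluations.

### 3.2 Consequences for Tuning

The bias bounds do not involve the $N_i$, while $\tau_i$ increases with $N_i$ towards $1/\tilde m_i$. The choice $N_i=\lceil1/(\gamma_i\tilde m_i)\rceil$ already reaches a fraction $1-e^{-1}$ of this limit.

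This supports the practical advice in Section 3.2 of [PVDM], which takes $\gamma_i\tilde M_i\in[0.1,0.5]$ and an average number of local steps of order $1/(\gamma_i\tilde M_i)$. Those settings fall outside the hypotheses of their propositions, but satisfy ours.

## 4 Related work

### 4.1 Existing analyses

With exact conditional draws, Algorithm 1 becomes the split Gibbs sampler, analysed by coupling in Vono, Paulin and Doucet (2022). Yuan et al. (2023) study a version on bipartite networks in relative entropy.

For unadjusted updates, Faye, Fall and Dobigeon (2024) adapt the analysis of [PVDM] to a splitting used in imaging, and Nguyen and Nguyen (2026) treat a kinetic variant. Both use one Langevin step per round. For several local steps, the only earlier proof we know is that of [PVDM].

For a single Langevin chain, Pedrotti and Whalley (2026) obtain a bias of first order in the step-size without third derivatives, by solving a Poisson equation. We need first order only for the quadratic coupling term, where a direct computation suffices. Other federated samplers have better communication guarantees than Table 1 (see Liang et al., 2026); our improvement concerns DG-LMC.

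### 4.2 Comparison with the present proof

Several ideas below come from [PVDM]: the synchronous coupling, the view of the master step as an orthogonal projection, the use of a weighted norm, the stationary reference chain and the three-term error decomposition.

Comparison with a stationary diffusion, with separate treatment of centred and non-centred errors, follows Durmus and Moulines (2019) and Dalalyan and Karagulyan (2019). Exact integration of a quadratic potential is the classical idea behind exponential integrators; see Huang et al. (2024) and Schuh (2026) for uses in sampling. The two-sided bound (S6) is essentially that of Vono, Paulin and Doucet (2022), and [PVDM] also combine it with Talagrand's inequality.

The simplification comes from three changes.

1. **Convergence.** In [PVDM], a round is written as a sum of ordered products of non-commuting matrices. These are expanded to first order, and the remainders force $N_i\gamma_i$ to be small. We take norms on each worker before composing the steps, so that only a geometric series remains. The weights $1/\tau_i$, in place of their $1/(N_i\gamma_i)$, then match the projection with no remainder.
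2. **Discretisation.** We run the reference diffusion for a time slightly longer than $\gamma_i$, chosen so that the linear parts of the two updates coincide. One estimate replaces both bias proofs of [PVDM], including their Itô expansion of the gradient.
3. **Augmentation.** We bound the relative entropy by a second moment under $\pi_\rho$. This removes the exponential moment estimates. The same moment bound controls the initial condition.

## 5 A toy Gaussian example

The last sentence of Proposition 2 in [PVDM] asserts that $\hat\Pi$ does not depend on $N$ when $N_1=\dots=N_b=N$. The following model satisfies their assumptions and contradicts it.

Take $b=2$, $d=d_i=1$, $A_i=\rho_i=1$, $U_i(x)=x^2/2$ and $\gamma_i=\gamma\in(0,1/2)$. Then $\tau=\{1-(1-2\gamma)^N\}/2$, and one round gives
$$
z_i'=(1-2\tau)z_i+\tau\theta+\zeta_i .
$$
The $\zeta_i$ are independent centred Gaussians with variance
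$$
2\gamma\sum_{k=0}^{N-1}(1-2\gamma)^{2k}=\frac{2\tau(1-\tau)}{1-\gamma}.
$$
Put $\bar z=(z_1+z_2)/2$. Under $\hat\Pi$, the law of $\theta$ given $z$ is $\mathrm N(\bar z,1/2)$. The stationary variance $v$ of $\bar z$ therefore solves
$$
v=(1-\tau)^2v+\frac{\tau^2}2+\frac{\tau(1-\tau)}{1-\gamma},\qquad\text{so}\qquad v=\frac12+\frac{\gamma}{1-\gamma}\cdot\frac{1-\tau}{2-\tau}.
$$
This is strictly decreasing in $\tau$, hence in $N$. The invariant laws are thus pairwise distinct, however small $\gamma$ is.

The argument in [PVDM] fails where it substitutes a refreshed value of $\theta$ for the frozen one between two local steps. What remains true is that the bound of Proposition 2 holds uniformly in $N$.

## 6 Conclusion

For the purpose of contraction, $N_i$ local steps of DG-LMC count as one step of size $\tau_i$. This observation gives the convergence rate directly. Together with two short bias estimates, it gives the mixing times of [PVDM] under fewer assumptions, and a faster one.

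## References

- Dalalyan, A. S. and Karagulyan, A. (2019). User-friendly guarantees for the Langevin Monte Carlo with inaccurate gradient. *Stochastic Process. Appl.* 129, 5278–5311.
- Durmus, A. and Moulines, E. (2019). High-dimensional Bayesian inference via the unadjusted Langevin algorithm. *Bernoulli* 25, 2854–2882.
- Faye, E. C., Fall, M. D. and Dobigeon, N. (2024). Regularization by denoising: Bayesian model and Langevin-within-split Gibbs sampling. arXiv:2402.12292.
- Huang, X., Dong, H., Zou, D. and Zhang, T. (2024). An improved analysis of Langevin algorithms with prior diffusion for non-log-concave sampling. arXiv:2403.06183.
- Liang, J., Wang, L., Lin, G. and Song, Q. (2026). Breaking the $\sqrt d$ communication barrier in federated sampling with adaptive Hamiltonian Monte Carlo. arXiv:2611.11744.
- Nguyen, D. H. and Nguyen, D. D. (2026). Kinetic Langevin meets split Gibbs: accelerated posterior sampling for imaging inverse problems with diffusion priors. arXiv:2610.10187.
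- Otto, F. and Villani, C. (2000). Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. *J. Funct. Anal.* 173, 361–400.
- Pedrotti, F. and Whalley, P. A. (2026). Wasserstein mixing time of the unadjusted Langevin algorithm. arXiv:2608.02430.
- [PVDM] Plassier, V., Vono, M., Durmus, A. and Moulines, E. (2021). DG-LMC: a turn-key and scalable synchronous distributed MCMC algorithm via Langevin Monte Carlo within Gibbs. arXiv:2106.06300.
- Roberts, G. O. and Tweedie, R. L. (1996). Exponential convergence of Langevin distributions and their discrete approximations. *Bernoulli* 2, 341–363.
- Schuh, K. (2026). Convergence and non-asymptotic error analysis for kinetic Langevin samplers using the exact harmonic Langevin integrator. arXiv:2605.24070.
- Villani, C. (2009). *Optimal Transport: Old and New*. Springer.
- Vono, M., Paulin, D. and Doucet, A. (2022). Efficient MCMC sampling with dimension-free convergence rate using ADMM-type splitting. *J. Mach. Learn. Res.* 23. arXiv:1905.11937.
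- Yuan, B., Fan, J., Liang, J., Wibisono, A. and Chen, Y. (2023). On a class of Gibbs sampling over networks. arXiv:2306.13801.

---

# Appendix

**Standard facts.** We use three classical results.

- **(F1)** The metric space $(\mathcal P_2,W_2)$ is complete (Villani, 2009, Theorem 6.18).
- **(F2)** Let $V$ be $C^2$ and strongly convex, with bounded Hessian. Then $dY_s=-\nabla V(Y_s)\,ds+\sqrt2\,dB_s$ has a unique strong solution and preserves the probability density proportional to $e^{-V}$ (see Roberts and Tweedie, 1996).
- **(F3)** If $\pi\propto e^{-U}$ and $\nabla^2U\succeq\alpha I$ with $\alpha>0$, then $W_2^2(\nu,\pi)\le(2/\alpha)\mathrm{KL}(\nu|\pi)$ for all $\nu\in\mathcal P_2$, where $\mathrm{KL}$ is the relative entropy. This is Talagrand's inequality (Otto and Villani, 2000).

## S1 Proof of Proposition 1

### S1.1 Technical lemma

For $w\in\mathbb R^p$ and $\delta\in\mathbb R^d$, put
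$$
\|w\|_\tau^2=\sum_i\frac{\|w_i\|^2}{\tau_i},\qquad
\mathcal E(\delta,w)=\sum_i\Big\{\Big(\frac1{\tau_i}-\tilde m_i\Big)\|w_i\|^2+\frac{\|A_i\delta\|^2}{\rho_i}\Big\}.
$$

**Lemma S1.** *Let $\gamma_i\le1/\tilde M_i$ for all $i$.*

*(a) $\|\Phi_i(u,\theta)-\Phi_i(\tilde u,\tilde\theta)\|\le a_i\|u-\tilde u\|+(\gamma_i/\rho_i)\|A_i(\theta-\tilde\theta)\|$.*

*(b) If real numbers satisfy $x_{k+1}\le a_ix_k+\gamma_i\lambda$ for $0\le k<N_i$, then $x_{N_i}\le(1-\tilde m_i\tau_i)x_0+\tau_i\lambda$.*

*(c) $\mathcal E(Gw,w)\le\|w\|_\tau^2-\sum_im_i\|w_i\|^2\le\kappa\|w\|_\tau^2$.*

*Proof.* (a) The Jacobian of $\Phi_i(\cdot,\theta)$ is symmetric, with spectrum in $[1-\gamma_i\tilde M_i,1-\gamma_i\tilde m_i]\subset[0,a_i]$.

(b) Iterate the inequality and use $a_i^{N_i}=1-\tilde m_i\tau_i$.

(c) The vector $Gw$ minimises $\delta\mapsto\sum_i\|w_i-A_i\delta\|^2/\rho_i$. So $AG$ is an orthogonal projection for the inner product $\sum_i\langle w_i,w_i'\rangle/\rho_i$, and
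$$
\sum_i\|A_iGw\|^2/\rho_i\le\sum_i\|w_i\|^2/\rho_i.
$$
The first inequality follows from $\tilde m_i-1/\rho_i=m_i$, and the second from $1-m_i\tau_i\le\kappa$. ∎

### S1.2 Proof of Proposition 1

Run two copies of Algorithm 1 with the same Gaussian variables. Let $(\delta^t,w^t)$ be their difference after $t$ rounds. The noise cancels at each local step, so Lemma S1(a)–(b) gives
$$
\|w_i^{t+1}\|\le(1-\tilde m_i\tau_i)\|w_i^t\|+(\tau_i/\rho_i)\|A_i\delta^t\|.\tag{S1}
$$
The two coefficients are nonnegative and sum to $1-m_i\tau_i\le\kappa$. By the Cauchy–Schwarz inequality,
$$
\|w_i^{t+1}\|^2\le\kappa\big\{(1-\tilde m_i\tau_i)\|w_i^t\|^2+(\tau_i/\rho_i)\|A_i\delta^t\|^2\big\}.
$$
Divide by $\tau_i$ and sum over $i$. For $t\ge1$ the master step gives $\delta^t=Gw^t$, so Lemma S1(c) yields
$$
\|w^{t+1}\|_\tau^2\le\kappa\,\mathcal E(Gw^t,w^t)\le\kappa^2\|w^t\|_\tau^2.\tag{S2}
$$

In the first round, (S1) gives $\|w_i^1\|\le\kappa\max(\|w_i^0\|,\|A_i\delta^0\|)$. Hence $\|w^1\|\le\kappa\max(1,\|A\|)\|(\delta^0,w^0)\|$. Combining this with (S2) and $\|(\delta^t,w^t)\|\le c_G\|w^t\|$, we get
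$$
\|(\delta^t,w^t)\|\le C\kappa^t\|(\delta^0,w^0)\|
$$
for $t\ge1$. This also holds for $t=0$, since $C\ge1$.

The map $\mu\mapsto\mu P$ preserves $\mathcal P_2$, because each update is a Lipschitz map plus Gaussian noise. Starting the two copies from an optimal coupling gives
$$
W_2(\mu P^t,\nu P^t)\le C\kappa^tW_2(\mu,\nu),\qquad\mu,\nu\in\mathcal P_2.
$$
Some iterate of $\mu\mapsto\mu P$ is thus a strict contraction. By (F1) and Banach's theorem, this map has a fixed point $\hat\Pi\in\mathcal P_2$. Taking $\nu=\hat\Pi$ proves the stated bound.

In particular, $P^t\varphi\to\hat\Pi(\varphi)$ pointwise for every bounded continuous $\varphi$. For any invariant probability measure $\Pi'$, dominated convergence gives $\Pi'(\varphi)=\Pi'(P^t\varphi)\to\hat\Pi(\varphi)$. Hence $\Pi'=\hat\Pi$. ∎

## S2 Proof of Proposition 2

### S2.1 Technical lemma

Fix $i$ and $\theta$. Under $\Pi_\rho$, the law of $z_i$ given $\theta$ is $\nu\propto e^{-V}$, where $V(y)=U_i(y)+\|y-A_i\theta\|^2/(2\rho_i)$. Consider the diffusion
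$$
dY_s=-\nabla V(Y_s)\,ds+\sqrt2\,dB_s,\tag{S3}
$$
and define the time $h_i$ by $e^{-h_i/\rho_i}=1-\gamma_i/\rho_i$.

**Lemma S2.** *Let $\gamma_i\le1/(2\tilde M_i)$, and let $Y_0\sim\nu$ be independent of $B$. Then*
$$
Y_{h_i}=\Phi_i(Y_0,\theta)+(\sqrt{2\gamma_i}-\sigma_i)\,\xi-\gamma_i\mathsf e .
$$
*Here $\xi$ is a standard Gaussian vector that is a function of $B$ alone, $\sigma_i$ is a constant, and*
$$
\sigma_i^2\le\gamma_i^3/(2\rho_i^2),\qquad\mathbb E\|\mathsf e\|^2\le9M_i^2d_i\gamma_i.
$$

*Proof.* Write $h=h_i$ and $\omega(s)=e^{-(h-s)/\rho_i}$. The choice of $h$ gives
$$
\int_0^h\omega(s)\,ds=\gamma_i,\qquad2\int_0^h\omega(s)^2\,ds=2\gamma_i-\gamma_i^2/\rho_i.
$$
By variation of constants in (S3),
$$
Y_h=\Big(1-\frac{\gamma_i}{\rho_i}\Big)Y_0+\frac{\gamma_i}{\rho_i}A_i\theta-\int_0^h\omega(s)\nabla U_i(Y_s)\,ds+\sqrt2\int_0^h\omega(s)\,dB_s.
$$
This is the stated identity, with $\xi$ the normalised Wiener integral and
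$$
\mathsf e=\frac1{\gamma_i}\int_0^h\omega(s)\{\nabla U_i(Y_s)-\nabla U_i(Y_0)\}\,ds,
$$
$$
0\le\sigma_i=\sqrt{2\gamma_i}-\sqrt{2\gamma_i-\gamma_i^2/\rho_i}\le\frac{\gamma_i^2}{\rho_i\sqrt{2\gamma_i}}.
$$

It remains to bound $\mathsf e$. By (F2), $Y_s\sim\nu$ for all $s$. Integration by parts gives $\nu(\|\nabla V\|^2)=\nu(\Delta V)\le\tilde M_id_i$. Also, $\gamma_i/\rho_i\le1/2$ implies $h\le(2\log2)\gamma_i\le3\gamma_i/2$. For $s\le h$, Minkowski's inequality in (S3) therefore gives
$$
\|Y_s-Y_0\|_{L^2}\le h\sqrt{\tilde M_id_i}+\sqrt{2hd_i}\le\Big(\frac3{2\sqrt2}+\sqrt3\Big)\sqrt{d_i\gamma_i}\le3\sqrt{d_i\gamma_i}.
$$
Since $\nabla U_i$ is $M_i$-Lipschitz and $\omega/\gamma_i$ is a probability density on $[0,h]$, we obtain $\|\mathsf e\|_{L^2}\le3M_i\sqrt{d_i\gamma_i}$. ∎

### S2.2 Proof of Proposition 2

**The coupling.** Define a reference chain $(\tilde\theta^t,\tilde z^t)$, started from $\Pi_\rho$, by modifying Algorithm 1. Each local step of worker $i$ runs (S3) for time $h_i$, with $\theta=\tilde\theta^t$ and a fresh Brownian motion. The master step is unchanged.

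By (F2) and conditional independence, the local steps preserve the law of $z$ given $\theta$. The master step is an exact conditional draw. The reference chain thus has law $\Pi_\rho$ at every stage.

Start DG-LMC, denoted by $(\theta^t,z^t)$, from the same random point. Drive each local step by the vector $\xi$ that Lemma S2 builds from the corresponding Brownian motion, and use the same master noise in both chains. The difference $(\delta^t,w^t)$ between the chains satisfies $w^0=0$ and $\delta^t=Gw^t$ for all $t\ge0$.

**One local step.** Fix a round $t$ and a worker $i$. Let $u_k$ and $y_k$ be the local iterates of DG-LMC and of the reference chain, and put $x_k=\mathbb E\|u_k-y_k\|^2$. Lemma S2, applied conditionally on $\tilde\theta^t$, gives
$$
u_{k+1}-y_{k+1}=S+\gamma_i\mathsf e,\qquad S=\Phi_i(u_k,\theta^t)-\Phi_i(y_k,\tilde\theta^t)+\sigma_i\xi.
$$
Put $r=a_i+\gamma_i/\rho_i=1-\gamma_im_i\in[1/2,1)$. The vector $\xi$ is centred and independent of $(u_k,y_k,\theta^t,\tilde\theta^t)$. By Lemma S1(a) and the Cauchy–Schwarz inequality,
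$$
\mathbb E\|S\|^2\le r\big\{a_ix_k+(\gamma_i/\rho_i)\mathbb E\|A_i\delta^t\|^2\big\}+\sigma_i^2d_i.
$$
Convexity gives $\|S+\gamma_i\mathsf e\|^2\le\|S\|^2/r+\gamma_i^2\|\mathsf e\|^2/(1-r)$. With the bounds of Lemma S2, this yields
$$
x_{k+1}\le a_ix_k+\gamma_i\big\{\mathbb E\|A_i\delta^t\|^2/\rho_i+\beta_i\big\}.\tag{S4}
$$

**Summation.** Apply Lemma S1(b) to (S4), divide by $\tau_i$ and sum over $i$. By Lemma S1(c),
$$
\mathbb E\|w^{t+1}\|_\tau^2\le\mathbb E\,\mathcal E(Gw^t,w^t)+\beta\le\mathbb E\|w^t\|_\tau^2-\underline m\,\mathbb E\|w^t\|^2+\beta.
$$
Summing over $t<T$ and using $w^0=0$, we obtain
$$
\frac1T\sum_{t=0}^{T-1}W_2^2(\Pi_\rho P^t,\Pi_\rho)\le\frac{c_G^2}T\sum_{t=0}^{T-1}\mathbb E\|w^t\|^2\le\frac{c_G^2\beta}{\underline m}.
$$
By Proposition 1, the left side tends to $W_2^2(\hat\Pi,\Pi_\rho)$ as $T\to\infty$. ∎

## S3 Proof of Proposition 3

### S3.1 Technical lemma

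Write $x=(\theta,z)$ and $x^\star=(\theta^\star,z^\star)$, and set
$$
q(x)=\sum_i\Big\{\frac{m_i}2\|z_i-z_i^\star\|^2+\frac{\|z_i-A_i\theta\|^2}{\rho_i}\Big\}.
$$

**Lemma S3.** *We have $\Pi_\rho(q)\le\Pi_\rho(q^2)^{1/2}\le R$.*

*Proof.* Recall that $z^\star=A\theta^\star$. Strong convexity and Young's inequality give
$$
\langle\nabla F(x),x-x^\star\rangle=\sum_i\Big\{\langle\nabla U_i(z_i),z_i-z_i^\star\rangle+\frac{\|z_i-A_i\theta\|^2}{\rho_i}\Big\}\ge q(x)-K.\tag{S5}
$$
Since $q$ is a quadratic form in $x-x^\star$, the vector field $q(x)(x-x^\star)$ has divergence $(d+p+2)q(x)$. Multiply (S5) by $q\ge0$ and integrate by parts against $\Pi_\rho$, as its Gaussian tails permit. This gives
$$
\Pi_\rho(q^2)-K\,\Pi_\rho(q)\le(d+p+2)\,\Pi_\rho(q).
$$
Hence $\Pi_\rho(q^2)\le R\,\Pi_\rho(q)\le R\,\Pi_\rho(q^2)^{1/2}$. ∎

### S3.2 Proof of Proposition 3

For $y\in\mathbb R^{d_i}$ and a standard Gaussian vector $\xi$, put
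$$
f_i(y)=\log\mathbb E\exp\{U_i(y)-U_i(y+\sqrt{\rho_i}\,\xi)\}.
$$
By H2, the exponent lies between $-\sqrt{\rho_i}\langle\nabla U_i(y),\xi\rangle-\rho_iM_i\|\xi\|^2/2$ and $-\sqrt{\rho_i}\langle\nabla U_i(y),\xi\rangle$. Jensen's inequality and the Gaussian Laplace transform give, respectively,
$$
-\rho_iM_id_i/2\le f_i(y)\le\rho_i\|\nabla U_i(y)\|^2/2.\tag{S6}
$$

Let $f(\theta)=\sum_i\{f_i(A_i\theta)+\rho_iM_id_i/2\}\ge0$. Integrating $z$ out of $\Pi_\rho$ shows that $\pi_\rho\propto e^f\pi$, that is, $d\pi_\rho/d\pi=e^f\,\pi_\rho(e^{-f})$. Using $\log s\le s-1$ and then $f\ge0$,
$$
\mathrm{KL}(\pi_\rho|\pi)=\pi_\rho(f)+\log\pi_\rho(e^{-f})\le\pi_\rho(f+e^{-f}-1)\le\pi_\rho(f^2)/2.
$$
Since $\nabla^2U\succeq\sum_im_iA_i^\top A_i\succeq m_UI$, (F3) yields $W_2^2(\pi_\rho,\pi)\le\pi_\rho(f^2)/m_U$.

To bound $f$, note that for every $(\theta,z)$,
$$
\|\nabla U_i(A_i\theta)\|\le\|\nabla U_i(z_i^\star)\|+M_i\|z_i-z_i^\star\|+M_i\|z_i-A_i\theta\|.
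$$
By the Cauchy–Schwarz inequality, the square of the right side is at most $2m_i+2M_i^2/m_i+\rho_iM_i^2$ times the $i$-th summand of $K+q(\theta,z)$. This factor is at most $2\Lambda/\rho_i$. Moreover $\rho_iM_i\le\Lambda/2$. So (S6) gives
$$
0\le f(\theta)\le\Lambda\{p/4+K+q(\theta,z)\}.
$$
By Lemma S3, $\pi_\rho(f^2)^{1/2}\le\Lambda(p/4+K+R)\le2\Lambda R$. ∎

## S4 Proof of the mixing time bounds

### S4.1 Proof of Theorem 4

Under both $\mu^\star$ and $\Pi_\rho$, we can write $\theta=Gz+Q^{-1/2}\eta$ with $\eta$ standard Gaussian and independent of $z$. Using the same $\eta$ and Lemma S3,
$$
W_2^2(\mu^\star,\Pi_\rho)\le c_G^2\,\Pi_\rho(\|z-z^\star\|^2)\le2c_G^2R/\underline m.
$$
Proposition 2 then gives $W_2(\mu^\star,\hat\Pi)\le c_G(\sqrt{2R}+\sqrt\beta)/\sqrt{\underline m}$, and Proposition 1 gives $W_2(\mu^\star P^t,\hat\Pi)\le D\kappa^t$.

Taking marginals does not increase $W_2$, so
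$$
W_2(\Gamma^t,\pi)\le W_2(\mu^\star P^t,\hat\Pi)+W_2(\hat\Pi,\Pi_\rho)+W_2(\pi_\rho,\pi).
$$
Propositions 2 and 3 bound the last two terms. ∎

### S4.2 Proof of Corollary 5

With common parameters, $G=(A^\top A)^{-1}A^\top$ and the $\tau_i$ are equal. So $C$, $c_G$ and $1/m_U$ are $\mathcal O(1)$, and $R=\mathcal O(d)$.

Suppose that $\rho\le1/M$ and $\gamma\le\rho/4$. Then $\tilde m\le\tilde M\le2/\rho$, so Theorem 4 applies and (1) gives $\tau\ge\min(N\gamma,\rho)/4$. Furthermore, $\Lambda=\mathcal O(\rho)$ and $\beta=\mathcal O(d\gamma+d\gamma^2/\rho^2)$, whence $D=\mathcal O(\sqrt d)$. Thus, for a constant $C'$ independent of $d,\rho,\gamma,N,t$,
$$
W_2(\Gamma^t,\pi)\le C'\Big\{\sqrt d\,e^{-mt\min(N\gamma,\rho)/4}+\sqrt{d\gamma}+\frac{\sqrt d\,\gamma}{\rho}+d\rho\Big\}.
$$

Take $c=\min\{1/4,1/M,1/(6C')\}$. The choices $\rho=c\varepsilon/d$ and $\gamma\le c^2\varepsilon^2/d^{3/2}$ satisfy the two conditions above. They make each of the last three terms in braces at most $c\varepsilon$, so these terms contribute at most $\varepsilon/2$ in total. The first term contributes at most $\varepsilon/2$ as soon as
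$$
t\ge\frac{4\log(2C'\sqrt d/\varepsilon)}{m\min(N\gamma,\rho)}.
$$
This is the stated bound on $t_{\rm mix}(\varepsilon)$. ∎
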